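# A short proof of a corrected convergence theorem for the nonsmooth algorithm locating the nearest root

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of a corrected form of Śmietański's convergence theorem for an algorithm that finds the nearest root of a semismooth function from linear lower bounds. Its two assertions on global convergence are proved in full. The other two, convergence of the slopes and eventual acceptance of Newton steps, are false as published. Let $\alpha,\beta$ be the left and right derivatives at the root, and let the slope function be continuous. We prove that the slopes converge if $\alpha\le\beta$, and that all late steps are Newton steps if $\alpha\ne0$ and $\beta>2\alpha$. No weaker conditions on $(\alpha,\beta)$ suffice.

**MSC:** 65K05, 49M15

**Keywords:** univariate optimization • nearest root • linear bounding function • semismooth function

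## 1. Introduction

This paper simplifies and corrects the convergence analysis of an algorithm for locating the root $x^*$ of a function $f$ that is nearest to a starting point in a given direction. Applied to a derivative, the algorithm locates the nearest stationary point. Tseng [9] introduced it for smooth functions, and Śmietański [8] extended it to semismooth ones.

The algorithm generates points $x_i$, trust region sizes $\Delta_i$ and slopes $\gamma_i$. The main result of [8], its Theorem 4.1, asserts that

1. $x_i$ increases to a limit $\bar x$, and $\Delta_i\to0$;
2. $\bar x=x^*$;
3. $\lim\gamma_i\in\partial f(x^*)$;
4. if $f'(x^*+)\neq0$, then all sufficiently late steps are Newton steps.

**This statement cannot be proved at full strength, because assertions 3 and 4 are false.** Both fail for $f(x)=\min\{-x,-3x\}$ with its best linear lower bounds (Example 5.1).

We prove assertions 1 and 2 with no added hypothesis. For a continuous slope function we prove that every accumulation point of $\{\gamma_i\}$ lies in $\partial f(x^*)$. For such slope functions we also determine exactly which pairs of lateral derivatives at $x^*$ guarantee the conclusions of 3 and 4. In particular, all four assertions hold as published if the slope function is continuous and $f$ is differentiable at the single point $x^*$.

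The argument in [8] uses a lemma imported from [9], a case analysis with an auxiliary threshold, and a separate theorem comparing slopes with derivatives. We need none of these. Assertion 2 follows because Newton steps occur infinitely often. The corrected assertion 3 is a two-sided inequality, and the corrected assertion 4 follows from one identity.

Two ingredients come from [8]: the bound $\Delta_{i+1}\le k(x_{i+1}-x_i)$, and the observation that the trust region cannot expand forever, which is used there for assertion 4. Reasoning of this kind is standard for trust region methods (see Conn, Gould and Toint [3]). The comparison of divided differences with lateral derivatives follows the analysis of the secant method by Potra, Qi and Sun [6]. For the contents of [9] we rely on [8], which describes its proofs of assertions 1 and 2 as similar to Tseng's. We know of no later proof or correction.

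## 2. Preliminaries

Let $f:\mathbb R\to\mathbb R$ be locally Lipschitz. Then $f'$ exists almost everywhere, and for $u<v$

$$f[u,v]:=\frac{f(v)-f(u)}{v-u}=\frac1{v-u}\int_u^v f'(t)\,dt. \tag{1}$$

The *generalized gradient* $\partial f(x)$ of Clarke [2] is the convex hull of all limits of $f'(y_j)$, where $y_j\to x$ through points of differentiability. We write $f'(x-)$ and $f'(x+)$ for the ordinary left and right derivatives.

**Definition 2.1 (Mifflin [5], Qi and Sun [7]).** A locally Lipschitz function $f$ is *semismooth* if the limit

$$\lim_{V\in\partial f(x+th'),\ h'\to h,\ t\downarrow0}Vh'$$

exists for all $x,h\in\mathbb R$.

We need only the following known consequence (see [6], or Kong and Lewis [4, Section 3]).

**Lemma 2.1.** *If $f$ is semismooth, then $f'(x\pm)$ exist and $\partial f(x)=\operatorname{co}\{f'(x-),f'(x+)\}$. Moreover, $f[u,v]\to f'(x-)$ as $u\uparrow x$ with $u<v\le x$.*

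**Proof.** Taking $h'=h=\pm1$ shows that $f'$ has a limit from each side of $x$. By (1), divided differences on either side of $x$ tend to the corresponding limit. These limits are therefore $f'(x\pm)$, and the formula for $\partial f(x)$ follows from its definition. □

## 3. The linear bounding functions

Linear lower bounding functions were introduced by Bromberg and Chang [1]. We describe them by their slopes, with the assumptions of [8].

**Definition 3.1.** A *slope function* for $f$ is a function $\gamma:(0,\infty)\times\mathbb R\to\mathbb R$, bounded on bounded sets, such that

$$f(x)\ge f(y)+\gamma(\delta,y)(x-y)\qquad\text{for } y\le x\le y+\delta, \tag{2}$$

and

- (A1) $\gamma$ is upper semicontinuous;
- (A2) $\gamma(\delta,y)$ is nonincreasing in $\delta$;
- (A3) $\lim_{\delta\downarrow0}\gamma(\delta,y)\in\partial f(y)$ for every $y$.

**Remark 3.1.** Assumption (A1) has two readings. In the set-valued sense, which [8] uses for $\partial f$, it says that $\gamma$ is continuous. We adopt the weaker, real-valued sense and mention continuity whenever we use it. Example 5.1 refutes the published theorem under both readings. The slope functions in all our counterexamples are globally bounded.

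## 4. Algorithm and its convergence

Let $f$ be semismooth, with slope function $\gamma$. Let $f(x_0)>0$, and let $x^*$ be the smallest root of $f$ greater than $x_0$.

**Algorithm UOA ([8], [9]).** Choose $k>1$ and $\Delta_0>0$. For $i=0,1,\dots$ do the following.

*Step 1.* If $f(x_i)=0$, stop. Otherwise put $\gamma_i=\gamma(\Delta_i,x_i)$ and $l_i(x)=f(x_i)+\gamma_i(x-x_i)$.

*Step 2.* If $\gamma_i\ne0$, put $h_i=-f(x_i)/\gamma_i$.

*Step 3.* If $\gamma_i\neq0$ and $0<h_i<\Delta_i$, take a *Newton step*:
$$x_{i+1}=x_i+h_i,\qquad \Delta_{i+1}=h_i.$$
Otherwise take an *expansion step*:
$$x_{i+1}=x_i+\Delta_i,\qquad \Delta_{i+1}=k\Delta_i.$$

The stopping tolerance is zero here because the theorem concerns infinite runs. When $f(x_i)>0$, the test in Step 3 can be written as

$$\text{step } i \text{ is a Newton step}\iff f(x_i)+\gamma_i\Delta_i<0. \tag{3}$$

Put $\alpha=f'(x^*-)$ and $\beta=f'(x^*+)$. Since $f>0$ on $[x_0,x^*)$, we have $\alpha\le0$.

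**Theorem 4.1.** *Either the algorithm stops at $x^*$, or the run is infinite and the following statements hold.*

*(i) The points $x_i$ increase strictly to a limit $\bar x$, and $\Delta_i\to0$.*

*(ii) $\bar x=x^*$.*

*(iii) If $\gamma$ is continuous, then*
$$\min\{\alpha,\beta\}\le\liminf\gamma_i\le\limsup\gamma_i\le\alpha. \tag{4}$$
*In this case all accumulation points of $\{\gamma_i\}$ lie in $\partial f(x^*)$, and $\gamma_i\to\alpha$ if $\alpha\le\beta$.*

*(iv) Let $\alpha\ne0$. Suppose that $\{\gamma_i\}$ converges, or that $\gamma$ is continuous and $\beta>2\alpha$. Then for all large $i$, step $i$ is a Newton step, so that $\Delta_{i+1}=-f(x_i)/\gamma_i$.*

**Proof.** Write $s_i=x_{i+1}-x_i$ and $m_i=f[x_i,x_{i+1}]$.

(i) Suppose $x_0\le x_i<x^*$. Both kinds of step give $0<s_i\le\Delta_i$ and $l_i(x_{i+1})\ge0$. Hence $f\ge l_i>0$ on $[x_i,x_{i+1})$, and so $x_{i+1}\le x^*$. Unless the algorithm stops at $x^*$, the points therefore increase to some $\bar x\le x^*$, and $\Delta_{i+1}\le ks_i\to0$.

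(ii) Expansion steps increase $\Delta_i$, so by (i) there are infinitely many Newton steps. Along them $f(x_i)=-\gamma_is_i\to0$, because the slopes are bounded. Thus $f(\bar x)=0$, and $\bar x=x^*$.

(iii) By Lemma 2.1, $m_i\to\alpha$. Fix $\delta>0$. For large $i$ we have $\Delta_i<\delta$, so (A2) and (2) give
$$\gamma(\delta,x_i)\le\gamma_i\le m_i .$$
Let $i\to\infty$ and then $\delta\downarrow0$. By continuity and (A3), the left side tends to an element of $\partial f(x^*)=\operatorname{co}\{\alpha,\beta\}$. This proves (4).

(iv) If step $i$ is a Newton step, then $\Delta_{i+1}=s_i$ and $f(x_{i+1})=f(x_i)+m_is_i=(m_i-\gamma_i)s_i$. Hence
$$f(x_{i+1})+\gamma_{i+1}\Delta_{i+1}=(m_i+\gamma_{i+1}-\gamma_i)\,s_i. \tag{5}$$
If $\{\gamma_i\}$ converges, the factor in parentheses tends to $\alpha<0$. Under the other hypothesis, (4) bounds its upper limit by $2\alpha-\min\{\alpha,\beta\}<0$. So by (3), every sufficiently late Newton step is followed by another one. Since there are infinitely many Newton steps, all late steps are Newton steps. □

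**Remark 4.1.** The proof of (i) and (ii) uses only the continuity of $f$, the boundedness of $\{\gamma_i\}$, and the inequality $f\ge l_i$ on $[x_i,x_i+\Delta_i]$.

Continuity of $\gamma$ is used only for the first inequality in (4). The largest slope function, $\gamma(\delta,y)=\inf_{0<t\le\delta}f[y,y+t]$, may be discontinuous, but it satisfies that inequality directly by (1). So (iii) and (iv) hold for it as well.

The claim of superlinear convergence in [8] also needs a condition on the lateral derivatives.

**Corollary 4.1.** *Suppose that $\gamma$ is continuous, $\alpha\ne0$ and the run is infinite. Put $e_i=x^*-x_i$. Then $e_{i+1}/e_i\to0$ if and only if $\alpha\le\beta$.*

**Proof.** The condition $e_{i+1}/e_i\to0$ means $s_i/e_i\to1$. If $\alpha\le\beta$, then (iii) and (iv) give $s_i/e_i=f[x_i,x^*]/\gamma_i$ for large $i$, and this tends to $1$.

Conversely, suppose $e_{i+1}/e_i\to0$. Since $\Delta_i\ge s_{i-1}=e_{i-1}-e_i$, we have $e_i/\Delta_i\to0$. By (2) and (1), $\gamma_i\le f[x_i,x_i+\Delta_i]\to\beta$. Dividing $0\le f(x_i)+\gamma_is_i$ by $e_i$ and taking upper limits gives $0\le-\alpha+\beta$. □

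## 5. Examples and conclusions

This section shows that the changes to the published statement are necessary. Nothing in it is used in the proof of Theorem 4.1.

**Example 5.1.** Let
$$f(x)=\min\{-x,-3x\},\qquad \gamma(\delta,y)=f[y,y+\delta].$$
The function $f$ is semismooth and concave, with $x^*=0$, $\alpha=-1$ and $\beta=-3$. Concavity gives (2) and (A2). Moreover, $\gamma$ is continuous, takes values in $[-3,-1]$, and tends to $f'(y+)$ as $\delta\downarrow0$. All hypotheses of [8] therefore hold.

Take $k=2$ and $\Delta_0=1$, as in the experiments of [8], and let $x_0=-1/4$. Table 1 shows that two steps divide both $x_i$ and $\Delta_i$ by $5$. By induction it describes the whole run.

**Table 1.** The run in Example 5.1, with $c=5^{-j}/20$.

| $i$ | $x_i$ | $\Delta_i$ | $\gamma_i$ | $h_i$ | step |
|---|---|---|---|---|---|
| $2j$ | $-5c$ | $20c$ | $-5/2$ | $2c$ | Newton |
| $2j+1$ | $-3c$ | $2c$ | $-1$ | $3c$ | expansion |
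| $2j+2$ | $-c$ | $4c$ | $-5/2$ | $2c/5$ | Newton |

The slopes have no limit. Although $f'(x^*+)\ne0$, every odd step is an expansion step with $\Delta_{i+1}\ne-f(x_i)/\gamma_i$. Thus assertions 3 and 4 fail, and the convergence is only linear. The example also shows that the notation $\Delta x_i\downarrow0$ in [8] cannot be read as a claim of monotonicity.

The proof in [8] uses two claims that fail here. One is $\gamma_i-f'(x_i+)\to0$. The other is inequality (1) of that paper, which makes $f'(x+)$ close to $f'(x^*+)$ on both sides of $x^*$.

**Example 5.2.** Let $f(x)=-x$. Keep the values of $\gamma$ from Example 5.1 for $y<0$, and put $\gamma(\delta,y)=-1$ for $y\ge0$. Since $\gamma\le-1$, both (2) and upper semicontinuity at $y=0$ hold. Conditions (A2) and (A3) are immediate.

The run is again that of Table 1, and now the accumulation point $-5/2$ lies outside $\partial f(0)=\{-1\}$. So continuity cannot simply be dropped from (iii) or (iv), even for linear $f$.

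Finally, we show that the conditions on $(\alpha,\beta)$ are sharp.

**Proposition 5.1.** *Let $\alpha\le0$, $\beta\in\mathbb R$ and $k>1$. There exist a semismooth $f$ with lateral derivatives $\alpha,\beta$ at $x^*=0$, a bounded continuous slope function, and an infinite run with the following properties.*

*(a) If $\beta<\alpha$, then $\{\gamma_i\}$ does not converge.*

*(b) If $\alpha=0$ or $\beta\le2\alpha$, then there are infinitely many expansion steps.*

**Proof.** We define $f$, then a run, and then a slope function that generates this run.

Put $\mu=\min\{\alpha,\beta\}$. Let $p(x)=\alpha x$ for $x\le0$ and $p(x)=\beta x$ for $x\ge0$. Let $q$ be the convex $C^1$ function that is affine for $x\le-1$, equals $x^2$ on $[-1,0]$, and vanishes for $x\ge0$. Set $f=p+q$ and
$$\hat\gamma(\delta,y)=q'(y)+\mu+(p'(y)-\mu)\min\{1,|y|/\delta\},$$
where the last term is $0$ at $y=0$. The function $\hat\gamma$ is bounded and continuous, and it satisfies (A2) and (A3). It satisfies (2) by (1), because $q'$ is nondecreasing, $p'\ge\mu$, and $p'=p'(y)$ on $(y,y+|y|)$.

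Start from $x_0=-1$ and $\Delta_0=1$, and write $e_i=-x_i$. Call $\mu-4e_i$ the *low* slope, and call
$$\hat\gamma(\Delta_i,x_i)=\mu-2e_i+(\alpha-\mu)\min\{1,e_i/\Delta_i\} \tag{6}$$
the *high* slope. Use the high slope immediately after each Newton step made with the low slope, and use the low slope at all other steps.

Both slopes give valid lower bounds and are at most $\alpha-2e_i$. Since $f(x_i)=e_i(e_i-\alpha)$, we get $s_i\le h_i<e_i$, so the run is infinite. By Remark 4.1, $e_i\to0$ and there are infinitely many Newton steps. Infinitely many of them use the low slope, since otherwise all late slopes would be low. At each such step $i$,
$$\frac{e_{i+1}}{\Delta_{i+1}}=\frac{e_i}{h_i}-1=\frac{3e_i+\alpha-\mu}{e_i-\alpha}. \tag{7}$$

In case (a) we have $\mu<\alpha$, and (7) is at least $(\alpha-\mu)/(1-\alpha)>0$. Along these indices $\gamma_i\to\mu$, whereas $\liminf\gamma_{i+1}>\mu$ by (6).

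In case (b) we have $\mu\le2\alpha$, so (7) is at least $1+2e_i/(e_i-\alpha)$. Then (6) gives $\gamma_{i+1}=\alpha-2e_{i+1}$, and
$$\frac{e_{i+1}}{h_{i+1}}=1+\frac{e_{i+1}}{e_{i+1}-\alpha}<1+\frac{2e_i}{e_i-\alpha}\le\frac{e_{i+1}}{\Delta_{i+1}}.$$
Hence step $i+1$ is an expansion step.

It remains to find the slope function. Let $c$ and $d$ be the piecewise linear interpolants on $(-\infty,0)$ of the data $c(x_i)=\gamma_i$ and $d(x_i)=\Delta_i$, taken constant to the left of $x_0$. Put $\gamma=\hat\gamma$ for $y\ge0$, and
$$\gamma(\delta,y)=\min\Big\{\hat\gamma(\delta,y),\ c(y)+\max\{0,\,d(y)/\delta-1\}\Big\}\qquad\text{for } y<0.$$
This function is bounded, nonincreasing in $\delta$, and at most $\hat\gamma$. For each $y$ it equals $\hat\gamma$ when $\delta$ is small. So (2), (A2) and (A3) hold. It is clearly continuous where $y\neq0$. It is continuous at $y=0$ because $\liminf_{y\uparrow0}c(y)\ge\mu=\hat\gamma(\delta,0)$. Finally, $\gamma(\Delta_i,x_i)=\gamma_i$, so $\gamma$ generates the run. □

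In conclusion, convergence to the nearest root requires only a continuous function and valid lower bounds with bounded slopes. The local behaviour depends on both lateral derivatives, because the iterates stay to the left of the root while their trust regions may cross it. For continuous slope functions, convergence of the slopes is guaranteed exactly when $\alpha\le\beta$, and eventual Newton steps are guaranteed exactly when $\alpha\ne0$ and $\beta>2\alpha$.
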